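# Sparse Boolean Tensor Factorizations from Witnesses

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Boolean CP decomposition writes a binary tensor as the element-wise OR of rank-1 binary tensors. Miettinen proved that every $N$-way binary tensor has such a decomposition of minimum rank whose factor matrices together contain at most $N$ times as many 1s as the tensor. His proof is by induction on the rank.**

**In this paper we derive the theorem directly from the definition: for each 1 of the tensor, keep $N$ factor entries that produce it, and erase everything else. The argument bounds each factor matrix separately, applies to exact decompositions of any rank, and also covers the Tucker decomposition.**

***Keywords*—Boolean tensor factorization; CP factorization; Tucker factorization; Boolean rank; sparsity**

## I. Introduction

A factorization is a useful summary of sparse data only if its factors are not much larger than the data. It is easy to get sparse factors by spending one component on each non-zero. But can the factors stay sparse when the number of components must be as small as possible?

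For Boolean factorizations they can. Miettinen's sparsity theorem [1, Theorem 3], the main theoretical result of that paper, says that an $N$-way binary tensor with $s$ non-zeros has a minimum-rank Boolean CP decomposition with at most $Ns$ non-zeros in its factors.

The reason can be seen in an example. Suppose the data records which user gave which tag to which photo. A factorization reports a triple when some component contains its user, its tag, and its photo. Three factor entries therefore suffice to produce one triple, and at most $3s$ entries suffice to produce all $s$ triples. Since Boolean sums have no cancellation, the remaining entries can be erased.

We first fix the definitions. We then write this argument out for $N$-way tensors, compare it with the earlier proof, and state it as an algorithm. None of our proofs relies on an outside result.

## II. Background and Basic Definitions

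We use the decompositions of [1], written element-wise.

### A. Notation

Let $\boldsymbol{\mathcal{X}}$ be a binary tensor of size $n_1\times\cdots\times n_N$. Its element at position $t=(t_1,\ldots,t_N)$ is $x_t$. A *mode-$i$ fiber* is a vector obtained by fixing all indices but the $i$th. Element $(k,j)$ of a matrix $\boldsymbol{A}^{(i)}$ is $a^{(i)}_{kj}$. The number of 1s in a binary matrix or tensor is denoted by $|\cdot|$. The symbols $\vee$ and $\oplus$ stand for element-wise OR and exclusive OR, and $\boxtimes$ for the outer product of vectors.

### B. Ranks and Factorizations

**Definition 1** (Boolean CP decomposition and rank)**.** Binary matrices $\boldsymbol{A}^{(1)},\ldots,\boldsymbol{A}^{(N)}$, where $\boldsymbol{A}^{(i)}$ is $n_i$-by-$r$, form an *exact rank-$r$ Boolean CP decomposition* of $\boldsymbol{\mathcal{X}}$ if, at every position $t$,

$$x_t=\bigvee_{j=1}^{r} a^{(1)}_{t_1j}\,a^{(2)}_{t_2j}\cdots a^{(N)}_{t_Nj}\,. \tag{1}$$

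The $j$th *component* is the outer product of the $j$th columns. The smallest $r$ for which such matrices exist is the *Boolean rank*, $\operatorname{rank}_B(\boldsymbol{\mathcal{X}})$. An empty OR is 0, so the all-zero tensor has rank 0.

**Definition 2** (Boolean Tucker decomposition)**.** A binary core tensor $\boldsymbol{\mathcal{G}}$ of size $r_1\times\cdots\times r_N$ and binary $n_i$-by-$r_i$ matrices $\boldsymbol{A}^{(i)}$ form an *exact Boolean Tucker decomposition* of $\boldsymbol{\mathcal{X}}$ if, at every position $t$,

$$x_t=\bigvee_{j_1,\ldots,j_N} g_{j_1\ldots j_N}\,a^{(1)}_{t_1j_1}\cdots a^{(N)}_{t_Nj_N}\,. \tag{2}$$

## III. Theory

We first bound the number of components and then turn to our main subject, the number of 1s in them.

### A. Boolean Tensor Rank

Besides the sparsity theorem, [1] contains one other theorem, an upper bound on the rank of 3-way tensors, given there with a proof sketch. For completeness we prove it for all $N$. The decomposition is the standard one, also used in [1], but checking it element-wise avoids the unfoldings and Khatri–Rao products.

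**Proposition 1.** *Every binary tensor $\boldsymbol{\mathcal{X}}$ of size $n_1\times\cdots\times n_N$ satisfies* $\operatorname{rank}_B(\boldsymbol{\mathcal{X}})\le\min_i\prod_{h\ne i}n_h$.

*Proof:* By symmetry it suffices to treat $i=1$. With $\boldsymbol{e}_k$ the $k$th unit vector of the appropriate length and $\boldsymbol{x}_{:k_2\ldots k_N}$ the mode-1 fibers,

$$\boldsymbol{\mathcal{X}}=\bigvee_{k_2,\ldots,k_N}\boldsymbol{x}_{:k_2\ldots k_N}\boxtimes\boldsymbol{e}_{k_2}\boxtimes\cdots\boxtimes\boldsymbol{e}_{k_N}\,.$$

Indeed, at position $t$ the term with $(k_2,\ldots,k_N)=(t_2,\ldots,t_N)$ equals $x_t$, and all other terms are 0. There are $n_2\cdots n_N$ terms. ∎

### B. Sparsity of Decompositions

The following is Theorem 3 of [1], with an additional bound on each individual factor.

**Theorem 2.** *Let $\boldsymbol{\mathcal{X}}$ be an $N$-way binary tensor of Boolean rank $r$. Then $\boldsymbol{\mathcal{X}}$ has an exact rank-$r$ Boolean CP decomposition with $|\boldsymbol{A}^{(i)}|\le|\boldsymbol{\mathcal{X}}|$ for every $i$. In particular,*

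$$\sum_{i=1}^{N}\bigl|\boldsymbol{A}^{(i)}\bigr|\le N\,|\boldsymbol{\mathcal{X}}|\,. \tag{3}$$

*Proof:* Take any exact rank-$r$ decomposition. For each $t$ with $x_t=1$, choose one term of (1) that equals 1, and mark its $N$ entries, one in each factor matrix. Then set all unmarked entries to 0.

Equation (1) still holds where $x_t=1$, because the chosen term is intact. It still holds where $x_t=0$, because no entry has increased. Each factor matrix received at most $|\boldsymbol{\mathcal{X}}|$ marks, so it now has at most $|\boldsymbol{\mathcal{X}}|$ non-zeros. ∎

We call the term chosen for $t$ its *witness*. The proof never uses the minimality of $r$, so every exact decomposition can be made sparse by erasing 1s.

For $N\ge2$ the bound is attained at every rank. Let $\boldsymbol{\mathcal{X}}$ be the $r\times\cdots\times r$ tensor with 1s exactly at the positions $(k,\ldots,k)$. A component covering both $(k,\ldots,k)$ and $(l,\ldots,l)$, with $k\neq l$, would also cover the 0 at $(k,l,\ldots,l)$, so the rank is $r$. No factor matrix can have an all-zero row, and hence $|\boldsymbol{A}^{(i)}|\ge r=|\boldsymbol{\mathcal{X}}|$ for every $i$.

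*Comparison with the Earlier Proof:* The induction in [1] has the following steps:

1. Settle rank 1 by comparing a product with a sum.
2. Split off the last component, note that the rest has rank $r-1$, and apply the induction hypothesis.
3. Prune the last component until each of its factor entries contributes a new 1.
4. Bound the number of new 1s from below by the largest number of 1s in a pruned vector.
5. Combine these estimates in a chain of inequalities.

The idea of erasing unneeded entries and paying for the others with 1s of the data is thus Miettinen's. Our simplification is to reverse the direction of the count. If one starts from the factor entries, one must arrange that the surviving entries of a matrix are paid for by *different* 1s of the data, and this is what the pruning and the induction achieve. If one starts from the data, nothing needs to be distinct. The witnesses are chosen independently of each other, and overlaps between them only lower the count.

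The new proof also avoids a slip in step 5. The chain printed as (16) in [1] passes through the number of 1s of the last component, which is the product of the numbers of 1s in its vectors. For the 2-by-2 identity matrix, its first inequality reads $4\le3$. For the block-diagonal matrix with two 3-by-3 all-1s blocks, its second inequality reads $27\le24$. Replacing the product by the sum repairs both, and our comparison is with the repaired proof.

*Approximate and Tucker Decompositions:* The bound for approximate decompositions [1, Corollary 4] follows at once. We state the erasing step explicitly, as arbitrary factors can contain many redundant 1s.

**Corollary 3.** *Let $\boldsymbol{\mathcal{X}}$ be a binary tensor. Let binary factor matrices with $p$ columns define, through (1), an approximation $\boldsymbol{\mathcal{Y}}$ with error $\boldsymbol{\mathcal{E}}=\boldsymbol{\mathcal{X}}\oplus\boldsymbol{\mathcal{Y}}$. Then 1s can be erased from the factors, without changing $\boldsymbol{\mathcal{Y}}$, so that each factor has at most $|\boldsymbol{\mathcal{X}}|+|\boldsymbol{\mathcal{E}}|$ non-zeros.*

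*Proof:* The factors decompose $\boldsymbol{\mathcal{Y}}$ exactly. Marking witnesses for $\boldsymbol{\mathcal{Y}}$ and erasing the other entries leaves at most $|\boldsymbol{\mathcal{Y}}|\le|\boldsymbol{\mathcal{X}}|+|\boldsymbol{\mathcal{E}}|$ non-zeros in each. ∎

In a Tucker decomposition the rank-1 terms share their vectors, so pruning one term can change the others. Marking is not affected by this sharing.

**Proposition 4.** *From any exact Boolean Tucker decomposition of $\boldsymbol{\mathcal{X}}$ one can erase 1s so that it stays exact, $|\boldsymbol{\mathcal{G}}|\le|\boldsymbol{\mathcal{X}}|$, and $|\boldsymbol{A}^{(i)}|\le|\boldsymbol{\mathcal{X}}|$ for every $i$.*

*Proof:* Each term of (2) is a product of one entry of the core and one entry of each factor matrix. The proof of Theorem 2 therefore applies with (2) in place of (1) and $N+1$ marks per witness. ∎

## IV. Algorithms

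Algorithm 1 carries out the proof of Theorem 2.

**Algorithm 1** Erasing 1s from a Boolean CP decomposition

**Input:** The positions of the 1s of $\boldsymbol{\mathcal{X}}$, and an exact rank-$r$ decomposition $\boldsymbol{A}^{(1)},\ldots,\boldsymbol{A}^{(N)}$.
**Output:** An exact rank-$r$ decomposition $\boldsymbol{B}^{(1)},\ldots,\boldsymbol{B}^{(N)}$ with $|\boldsymbol{B}^{(i)}|\le|\boldsymbol{\mathcal{X}}|$.

1. Let each $\boldsymbol{B}^{(i)}$ be the all-zero $n_i$-by-$r$ matrix.
2. For each $t$ with $x_t=1$:
   - find a $j$ with $a^{(1)}_{t_1j}=\cdots=a^{(N)}_{t_Nj}=1$;
   - set $b^{(i)}_{t_ij}\leftarrow1$ for $i=1,\ldots,N$.
3. Return $\boldsymbol{B}^{(1)},\ldots,\boldsymbol{B}^{(N)}$.

Step 2 makes at most $Nr|\boldsymbol{\mathcal{X}}|$ reads and $N|\boldsymbol{\mathcal{X}}|$ writes of factor entries, and it can handle the positions in any order. When run on the reconstructed tensor $\boldsymbol{\mathcal{Y}}$, the algorithm post-processes the output of any Boolean CP heuristic without changing its error. It does not find a minimum-rank decomposition, which is an NP-hard task [1].

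## V. Related Work

The closest work is Miettinen's. He proved the sparsity bound for matrices in [2] and for tensors in [1], where he describes the tensor proof as following the matrix one. That induction is the only earlier proof of the theorem known to us. Sparse Boolean factors have also been observed experimentally, for example by Metzler and Miettinen [3]. For a survey of Boolean matrix factorization, see Miettinen and Neumann [4].

Gillis and Glineur [5] used the absence of cancellation to obtain sparsity for non-negative matrices. They showed that if $\boldsymbol{V}\boldsymbol{W}\le\boldsymbol{M}$ with $\boldsymbol{V},\boldsymbol{W}\ge0$, then the fractions of zeros in $\boldsymbol{V}$ and $\boldsymbol{W}$ add up to at least the fraction of zeros in $\boldsymbol{M}$. Their bound concerns densities, whereas (3) concerns counts.

Witnesses are not new. They are standard for Boolean matrix products [6] and in the study of provenance in databases [7]. Keeping one witness for each answer is also a familiar way to shrink a database while preserving the result of a monotone query; Hu and Sintos [8] study the associated minimization problem. Our contribution is to observe that this device alone proves the sparsity theorem.

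## VI. Conclusions

We have proved the sparsity theorem for Boolean CP decompositions, for every number of modes and with the optimal constant, by a single marking step. The proof uses two facts: each 1 of the data has a witness with one entry per factor, and erasing entries cannot create a 1. Both also hold for Tucker decompositions, which therefore obey the same bound for each factor and for the core.
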